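\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vo}{\mathbf{o}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mC}{\mathbf{C}}\newcommand{\mE}{\mathbf{E}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mK}{\mathbf{K}}\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\E}{\mathrm{E}}\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Learning Conditional Independence Structure under Covariance Drift:\\
Near-Optimal Sample Size and Infinitely Many Phase Transitions}
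\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn the conditional independence graph of a
high-dimensional, temporally uncorrelated Gaussian process whose covariance drifts, possibly fast.
The answer depends on the dimension, the error probability, the maximum degree, the drift rate and
the minimum edge strength $\rho$. Our upper and lower bounds agree in all five parameters, up to a
power of $\log(1/\rho)$, for every drift rate that is at most polynomial in $1/\rho$.
Under slow drift the degree plays no role. As the drift increases, the optimal sample size passes
through an infinite sequence of power laws and approaches the product of drift rate and degree.
The upper bound is attained in polynomial time by a multiscale expansion of the inverse covariance
matrix.
\end{abstract}

\section{Introduction}

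Let
\[
\vx[n]=(x_1[n],\dots,x_d[n])^T\in\mathbb R^d,\qquad n=1,\dots,N,
\]
be independent zero-mean Gaussian vectors whose covariance matrices change with $n$.
Graphical model selection (GMS) is the task of recovering, from one realization, the conditional
independence graph (CIG) of the $d$ component processes. Its difficulty depends on the maximum
degree $s$, the minimum time-averaged edge strength $\rho$, the rate $\kappa$ at which the
covariance drifts, and the tolerated error probability $\delta$.

This problem was posed by Tran Quang and Jung \cite{TJ}. For a small constant $\kappa$, they state,
with a proof sketch, that a search over all neighborhoods of size at most $s$ succeeds if
\begin{equation}\label{eq:old}
N\ge C\,\frac{s^{5/2}}{\rho^3}\Big(\log\frac{\kappa s^{7/2}}{\delta\rho^3}+s\log d\Big).
\end{equation}
The closest later work is \cite{TAJ}, where the covariance is exactly constant on known blocks.
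There, exhaustive search needs only of order $\rho^{-1}\log d$ samples, the order of the lower
bound for i.i.d.\ data \cite{WWR}. The blocks must be long, however, and in particular hold more
than $3s$ samples. For a drifting covariance, keeping the change within such a block below the edge
amplitude $\sqrt\rho$ already costs $N\gtrsim\kappa s/\sqrt\rho$. Kernel methods for time-varying
graphical models \cite{ZLW,LKL} estimate the precision matrix at each time, which is more than is
needed to find one common graph.

\paragraph*{Contributions:}
Put $\Lambda:=\log(d/\delta)$ and $\ell:=\log(e/\rho)$. We show that the sample size is governed by
\begin{equation}\label{eq:rate}
\Psi(J):=\frac{\Lambda}{\rho}+\frac{\kappa}{\sqrt\rho}+\max_{1\le k\le J}N_k,
\qquad
N_k:=\kappa s\left(\frac{\Lambda}{\kappa s^2\rho^{\,3-1/(2k)}}\right)^{1/(2k)},
\end{equation}
with $J$ of order $\ell$. A polynomial-time method succeeds with $C\ell^7\Psi$ samples
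(Theorem~\ref{thm:up}), and every method needs $c\Psi/\ell$ samples (Theorem~\ref{thm:low}).
For bounded $\kappa$, this replaces \eqref{eq:old} by
$C\ell^7(\Lambda/\rho+\sqrt{\kappa\Lambda}\,\rho^{-5/4})$.
The term $N_1=\sqrt{\kappa\Lambda}\,\rho^{-5/4}$ is the analogue of a known rate in nonparametric
testing and variable selection \cite{IS,CD}. Our main finding concerns faster drift: each of the
degree-dependent terms $N_2,N_3,\dots$ is the optimal rate in a regime of its own. To our knowledge
these rates are new.

Several of our tools are borrowed. Replacing an inverse covariance by a polynomial with unbiasedly
estimated terms follows \cite{KV}. Truncating products of multiscale increments along a hyperbola
goes back to \cite{Smol} and is used for functional estimation in \cite{Rob}. Our analysis of
forward selection is of the kind given in \cite{DK}. The lower bound uses information percolation
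\cite{AB,PW}. An i.i.d.\ precursor of its dependence on the degree is \cite{Eldan}, where estimating
a single entry of an inverse covariance is shown to need a sample size proportional to the dimension.

\paragraph*{Outline:}
Section~\ref{sec:prob} specifies the class of processes. Section~\ref{sec:gms} develops the method
and states both bounds. The appendices contain the proofs.

\paragraph*{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum
absolute row sum, $\mA_S$ for the principal submatrix on $S$, and $\ve_a$ for a coordinate vector.
For sequences, $\langle f,g\rangle_N:=N^{-1}\sum_n f[n]g[n]$ and $\|f\|_N^2:=\langle f,f\rangle_N$.
For random variables, $\|X\|_{L_p}:=(\E|X|^p)^{1/p}$. Positive constants $c,C$ depend only on the
eigenvalue bound $\alpha$ below and may change between occurrences.

\section{Problem Formulation}\label{sec:prob}

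We use the model of \cite{TJ}. The samples $\vx[n]\sim\mathcal N(\mathbf 0,\mC[n])$ are independent,
with precision matrices $\mK[n]:=\mC[n]^{-1}$. Throughout, $d\ge2$ and $0<\delta\le1/8$.

\begin{assumption}\label{as:eig}
For a known $\alpha\in(0,1)$ and all $n$, $\ \alpha\mI\preceq\mC[n]\preceq\mI$.
\end{assumption}

The time-dependent eigenvalue bounds of \cite{TJ} reduce to this form by taking their extreme values
and rescaling. This changes $\rho$ and $\kappa$ by factors that depend only on those values.

\subsection{Conditional Independence Graph}

The CIG $\mathcal G$ has node set $\mathcal V=\{1,\dots,d\}$. Distinct nodes $a,b$ are adjacent if
and only if $K_{ab}[n]\ne0$ for some $n$. The neighborhood of $a$ is $\mathcal N(a)$. Edge strength
is measured by
\[
\rho_{a,b}:=\frac{\alpha}{N}\sum_{n=1}^N\big(K_{ab}[n]/K_{aa}[n]\big)^2 .
\]

\begin{assumption}\label{as:rho}
For a known $\rho\in(0,1]$, $\ \rho_{a,b}\ge\rho$ whenever $b\in\mathcal N(a)$.
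\end{assumption}

Since $K_{aa}[n]\ge1$, every edge satisfies $\|K_{ab}\|_N^2\ge\rho$.

\begin{assumption}\label{as:deg}
All degrees are at most a known integer $s$ with $1\le s\le1/\rho$.
\end{assumption}

The condition $s\le1/\rho$ loses nothing. The conditional mean of $x_a[n]$ given the other
components has coefficients $-K_{ab}[n]/K_{aa}[n]$ and variance at most $1$. Hence
$\sum_{b\ne a}\rho_{a,b}\le1$, and no degree exceeds $1/\rho$.

\subsection{Drifting Covariance}

\begin{assumption}\label{as:drift}
For a known $\kappa>0$ and all $n,n'$, $\ \|\mC[n]-\mC[n']\|_\infty\le\kappa|n-n'|/N$.
\end{assumption}

We do not require $\kappa$ to be small. The upper bound uses only the weaker form of
Assumption~\ref{as:drift} with the spectral norm. A process satisfying
Assumptions~\ref{as:eig}--\ref{as:drift} is called \emph{admissible}.

\section{GMS via Multiscale Precision Testing}\label{sec:gms}

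For a set $S$ containing distinct nodes $a,b$, define
\begin{equation}\label{eq:q}
f[n]:=\big(\mC_S[n]^{-1}\big)_{ab},\qquad q(S,a,b):=\|f\|_N^2 .
\end{equation}
If $S\supseteq\mathcal N(a)$, then $f=K_{ab}$, so $q$ is either zero or at least $\rho$. We first
estimate $q$ for a given small set $S$, and then use the same estimator to find a suitable $S$.

\subsection{Multiscale Precision Testing}

Given an integer $M\ge2$, let
\[
\eps:=2^{-M},\quad \gamma:=\frac{\alpha}{8M},\quad J:=\Big\lceil\frac M\alpha\Big\rceil,\quad
R:=\Big\lceil\frac{5M}{\alpha^3}\Big\rceil,\quad P:=2J(R+1),\quad N':=\frac NP .
\]
The residue classes of $n$ modulo $P$ split the data into $P$ independent \emph{streams}.
Put $j_0:=\lceil\log_2(\kappa/\gamma)\rceil$ and $U:=N'2^{-j_0}$. For $j=0,\dots,M$, cut $(0,N]$
into $B_j:=\max\{1,2^{j+j_0}\}$ equal half-open intervals, the \emph{windows of level $j$}.
Up to an error of one, such a window contains
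\[
T_j:=N'/B_j=\min\{N',U2^{-j}\}
\]
samples of each stream. Within it, the covariance changes by at most $\gamma2^{-j}$ in spectral norm.

Take $J$ streams. Let $\widehat\mC^i_j[n]$ be the average of $\vx_S[n']\vx_S[n']^T$ over those $n'$
in stream $i$ that lie in the level-$j$ window containing $n$. Set
$\widehat\mA^i_0:=\mI-\widehat\mC^i_0$ and
$\widehat\mA^i_j:=\widehat\mC^i_{j-1}-\widehat\mC^i_j$ for $j\ge1$. We estimate $f$ by
\begin{equation}\label{eq:fhat}
\hat f[n]:=\sum_{l=1}^J\ \sum_{\substack{j_1,\dots,j_l\ge0\\ j_1+\dots+j_l\le M}}
\ve_a^T\,\widehat\mA^1_{j_1}[n]\cdots\widehat\mA^l_{j_l}[n]\,\ve_b .
\end{equation}
This mimics the series $\mC_S^{-1}=\sum_l(\mI-\mC_S)^l$, with each factor split into time scales.
The constraint on $j_1+\dots+j_l$ removes products that have a small mean but a large variance.
No matrix is inverted, so a window may hold far fewer than $|S|$ samples.

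Let $\hat f'$ be the same statistic computed from $J$ other streams. With a large absolute constant
$C_1$, put
\[
m:=C_1(1+sR)/\gamma^2,\qquad H_0:=\max\{1,m/U\}^{(J-1)/2},\qquad H:=4H_0/\alpha .
\]
Writing $[\,\cdot\,]_H$ for clipping to $[-H,H]$, our estimate of $q$ is
\begin{equation}\label{eq:qhat}
\hat q(S,a,b):=\big\langle[\hat f]_H,[\hat f']_H\big\rangle_N .
\end{equation}

\begin{lemma}\label{lem:est}
There are constants $C_*,C_2\ge1$, depending only on $\alpha$, with the following property.
Let $p\ge2$ and $s\le\eps^{-2}$, and let $\Psi'$ be $\Psi(J)$ with $(\rho,\Lambda)$ replaced by
$(\eps^2,p)$. If $N'\ge C_*M^5\Psi'$, then for every admissible process and every fixed $S,a,b$ with
$|S|\le1+sR$,
\[
\Prob\big\{|\hat q-q|>q/4+C_2\eps^2\big\}\le e^{-p}.
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{The GMS method}

Let $M$ be the smallest integer with $C_24^{-M}\le\alpha^2\rho/8$. Then $2\le M\le C\ell$ and
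$c\rho\le\eps^2\le\rho$. Each of the $R+1$ rounds of Algorithm~\ref{alg} has its own $2J$ streams,
which are shared by all nodes $a$.

\begin{algorithm}[h]
\caption{GMS under covariance drift}\label{alg}
\textbf{Input:} $\vx[1],\dots,\vx[N]$, $\alpha$, $\rho$, $s$, $\kappa$
\begin{algorithmic}[1]
\For{each node $a\in\mathcal V$}
\State $S:=\{a\}$
\For{rounds $1,\dots,R$}
\State compute $\hat q(S\cup\{b\},a,b)$ for every $b\notin S$
\State add to $S$ the $s$ nodes with the largest values (all nodes, if fewer remain)
\EndFor
\State in round $R+1$, set
$\widehat{\mathcal N}(a):=\{b\in S\setminus\{a\}:\hat q(S,a,b)\ge\rho/2\}$
\EndFor
\end{algorithmic}
\textbf{Output:} the graph $\widehat{\mathcal G}$ with edges $\{a,b\}$, $b\in\widehat{\mathcal N}(a)$
\end{algorithm}

\begin{theorem}\label{thm:up}
There is a constant $C$ such that, with $J_+:=\lceil C\ell\rceil$, the condition
\[
N\ge C\,\ell^7\,\Psi(J_+)
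\]
implies $\Prob\{\widehat{\mathcal G}=\mathcal G\}\ge1-\delta$ for every admissible process.
Algorithm~\ref{alg} uses $O(Nd^2s^2\ell^6)$ arithmetic operations.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Optimality of the Sample Size}

\begin{theorem}\label{thm:low}
There are constants $c,\rho_0>0$, depending only on $\alpha$, such that the following holds for
$\rho\le\rho_0$, $d\ge(s+1)^2$ and $J_-:=\lfloor c\ell\rfloor\ge1$. If some method recovers the CIG
of every admissible process with probability at least $1-\delta$, then
\[
N\ge c\Big(\frac\Lambda\rho+\frac\kappa{\sqrt\rho}+\max_{1\le k\le J_-}\frac{N_k}{k}\Big)
\ge\frac{c}{\ell}\,\Psi(J_-).
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{corollary}\label{cor}
Fix $A>0$. Under the conditions of Theorem~\ref{thm:low}, the two bounds differ by a factor of at
most $C(\alpha,A)\,\ell^8$ in each of the following cases:
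\[
\text{(i) }\kappa\le\Lambda\rho^{-A};\qquad
\text{(ii) }s\le\rho^{-1/2};\qquad
\text{(iii) }\kappa\ge\Lambda e^{C\ell^2}\text{ with $C$ large}.
\]
\end{corollary}
\begin{proof}
Write $N_k=\kappa s\,y^t\rho^{t^2}$ with $t=1/(2k)$ and $y=\Lambda/(\kappa s^2\rho^3)$.
For $J_-\le k\le J_+$ we have $t\asymp1/\ell$ and $\rho^{t^2}\asymp1$.
If $y\ge\rho^A$, which holds in case (i), then $N_k\le C(\alpha,A)N_{J_-}$.
If $y<\rho^A$, then $N_k\le\kappa s$, which is at most $\kappa/\sqrt\rho$ in case (ii).
In case (iii), $y^t\le\rho$ and so $N_k\le\kappa$. Thus $\Psi(J_+)\le C(\alpha,A)\Psi(J_-)$.
\end{proof}

To see the phase transitions, take $s=\lfloor1/\rho\rfloor$, $d\ge(s+1)^2$ and
$\kappa=\Lambda\rho^{-g}$ with $g\ge0$ fixed. As $\rho\to0$, the optimal sample size is
$\Lambda\rho^{-e(g)+o(1)}$, where
\[
e(g)=1+g+\sup_{k\ge1}\Big(\frac{1-g}{2k}-\frac1{4k^2}\Big).
\]
The maximizer changes from $k$ to $k+1$ at $g=1-\frac1{2k}-\frac1{2k+2}$, that is, at
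$\frac14,\frac7{12},\frac{17}{24},\dots$. Up to $g=\frac14$ the degree-free rate $N_1$ is optimal.
It is followed by $N_2=\kappa^{3/4}s^{1/2}\Lambda^{1/4}\rho^{-11/16}$, then by $N_3$, and so on.
For $g\ge1$ the rate is $\kappa s$. The reason is that a precision entry of size $\sqrt\rho$ can
arise as a product of $k$ covariance perturbations of size $\rho^{1/(2k)}$. Each perturbation can be
spread over many neighbors and redrawn before it can be learned.

Two gaps remain. We have not optimized the power of $\ell$, and in the block-constant model
exhaustive search avoids this factor \cite{TAJ}. Also, when $s>\rho^{-1/2}$ and $\kappa/\Lambda$ is
superpolynomial in $1/\rho$ but below $e^{C\ell^2}$, the difference between $J_-$ and $J_+$ can
matter. Both theorems hold there, but we do not claim that they match.

\section*{Appendix A: Proof of Lemma \ref{lem:est}}

The constants $c,C$ in this proof do not depend on $C_*$, which is chosen large at the end. We use
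the following consequence of Markov's inequality:
\begin{equation}\label{eq:mgf}
X\ge0,\quad \E e^X\le e^\mu\quad\Longrightarrow\quad\|X\|_{L_p}\le\mu+p .
\end{equation}

\paragraph*{Step 1: Consequences of the sample size.}
We have $m\le CM^3s\le CM^3\eps^{-2}$ and $U\ge N'\gamma/(2\kappa)\ge cC_*M^4\Psi'/\kappa$.
Moreover, $\Psi'\ge\kappa/\eps$, $\Psi'\ge p/\eps^2$, and
$\Psi'^{\,2k}\ge\kappa^{2k-1}s^{2k-2}p\,\eps^{-6+1/k}$ for $k\le J$. For large $C_*$ these give,
in turn,
\begin{equation}\label{eq:cons}
T_M\ge cC_*M^4,\qquad \frac{N'}p\ge\frac{C_*M^5}{\eps^2}\ge m,\qquad
\Big(\frac mU\Big)^{2k-2}\frac{p}{N'U}\le\frac{\eps^{6-1/k}}{M^4}\quad(k\le J).
\end{equation}
It follows that
\begin{equation}\label{eq:H}
H_0^2M^4p/N'\le C\eps^2 .
\end{equation}
If $U\ge m$, this comes from the second inequality in \eqref{eq:cons}. If $U<m$, the third one with
$k=J$ gives $H_0^4M^4p/N'\le m\eps^5\le CM^3\eps^3\le C\eps^2$.
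Put $\eps_1:=\eps^2/H_0$. Since $U\ge1$, we have $H_0\le m^J$ and thus $\eps_1\ge e^{-CM^2}$.

\paragraph*{Step 2: Bias.}
Let $\mA^i_j:=\E\widehat\mA^i_j$. Then $\|\mA^i_0\|\le a_0:=1-\alpha$ and
$\|\mA^i_j\|\le a_j:=2\gamma2^{-j}$ for $j\ge1$. The matrices $\sum_{j\le M}\mA^i_j[n]$ and
$\mI-\mC_S[n]$ have norm at most $1-\alpha$ and differ by at most $\gamma\eps$.
By independence of the streams, $\E\hat f$ is \eqref{eq:fhat} without the hats.
It arises from the series for $f$ by stopping at $l=J$, replacing the $i$th factor by
$\sum_j\mA^i_j$, and dropping the tuples with $\sum_ij_i>M$. Accordingly,
\begin{equation}\label{eq:bias}
|\E\hat f[n]-f[n]|\le\frac{(1-\alpha)^J}{\alpha}+\gamma\eps\sum_{l\ge1}l(1-\alpha)^{l-1}
+2^{-M}\sum_{l\ge1}\Big(\sum_{j=0}^M2^ja_j\Big)^l\le\frac{3\eps}\alpha ,
\end{equation}
where we used $\sum_j2^ja_j=1-3\alpha/4$.

\paragraph*{Step 3: Expansion of the noise.}
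Let $\mE^i_j:=\widehat\mC^i_j-\E\widehat\mC^i_j$, called a \emph{noise factor of level $j$}. Then
$\widehat\mA^i_j=\mA^i_j+\mE^i_{j-1}-\mE^i_j$, where the middle term is absent for $j=0$.
Multiplying out \eqref{eq:fhat} writes $\hat f-\E\hat f$ as a signed sum of at most $e^{CM}$
products, indexed by $\nu$. Each contains a noise factor, and the levels of its noise factors sum to
at most $M$. The \emph{pivot} of $\nu$ is its first noise factor of highest level. Denote that level
by $j(\nu)$.

Give $\mA^i_j$ the weight $a_j$ and every noise factor the weight $\gamma$. Let $w_\nu$ be the
product of the weights of all factors of $\nu$ except the pivot. The weights available at one
position sum to at most $1-\alpha+(2M+3)\gamma\le1-\alpha/2$. Hence
$\sum_\nu w_\nu\le2/(\alpha\gamma)\le CM$. With $g_j:=\max\{1,\sqrt{m/T_j}\}$, define
\[
r_\nu:=w_\nu\prod g_j,\qquad
\sigma_\nu:=\frac{r_\nu}{\sqrt{T_{j(\nu)}}},\qquad
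\vartheta_\nu:=\frac{p}{B_{j(\nu)}},\qquad
\omega_\nu:=\sigma_\nu\big(\vartheta_\nu^{1/4}+\vartheta_\nu^{1/2}\big),
\]
where the product runs over the noise factors other than the pivot. We claim that
\begin{equation}\label{eq:sums}
\sum_\nu\omega_\nu\le C\eps,\qquad \sum_\nu\sigma_\nu\le\frac{CH_0}{M\sqrt{C_*}} .
\end{equation}

Fix $\nu$, and write $\bar\sigma=\sigma_\nu/w_\nu$, $T=T_{j(\nu)}$ and $\vartheta=pT/N'$.
If $\vartheta\ge1$, then $T\ge m$ by \eqref{eq:cons}, so all the $g_j$ involved equal $1$. Thus
$\bar\sigma^2=1/T$ and $\bar\sigma^2\vartheta=p/N'\le\eps^2/M^2$.

If $\vartheta<1$, consider the pivot together with the other noise factors having $g_j>1$. Let $k$
be their number and $\Pi$ the product of their values $T_j$. Each of these values is below $N'$ and
so equals $U2^{-j}$. Hence $\Pi\ge U^k\eps$, while $T\le\Pi^{1/k}$. This gives
$\bar\sigma^2=m^{k-1}/\Pi\le H_0^2/(U\eps)$ and, by \eqref{eq:cons},
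\[
\bar\sigma^4\vartheta\le m^{2k-2}(U^k\eps)^{-2+1/k}\,p/N'\le\eps^4/M^4 .
\]
In both cases $\omega_\nu\le2w_\nu\eps/M$ and $\sigma_\nu\le w_\nu H_0/\sqrt{T_M}$. Summing over
$\nu$ proves \eqref{eq:sums}.

\paragraph*{Step 4: Exceptional windows.}
Let $\mE$ be a level-$j$ noise factor on one window and let $\vu,\vv$ be fixed unit vectors. Then
\begin{equation}\label{eq:bern}
\Prob\{|\vu^T\mE\vv|>z\}\le2e^{-cT_j\min\{z,z^2\}},\qquad
\Prob\{\|\mE\vv\|>\gamma g_j\}\le2e^{-c\gamma^2T_j}.
\end{equation}
The first bound is Bernstein's inequality for independent subexponential variables \cite{Ver}.
For the second, put $z=\gamma g_j$, so that $T_jz^2\ge\max\{\gamma^2T_j,C_1|S|\}$.
If $z\le10$, apply the first bound at $z/2$ to a $\frac12$-net of at most $5^{|S|}$ vectors $\vu$,
and take $C_1$ large.

If $z>10$, let $\vy_i\sim\mathcal N(\mathbf0,\boldsymbol\Sigma_i)$ be the $T'\ge T_j/2$ samples
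involved. Put $\varsigma_i^2=\vv^T\boldsymbol\Sigma_i\vv\le1$ and $G_i=\vv^T\vy_i/\varsigma_i$. Then
$\vy_i\vy_i^T\vv=G_i^2\boldsymbol\Sigma_i\vv+\varsigma_iG_i\vy_i^\perp$, where $\vy_i^\perp$ is
centered Gaussian, independent of $G_i$, with covariance at most $\mI$.
Except with probability $e^{-cT'}$, we have $\sum_iG_i^2\le2T'$. Given such $G_i$, the average of
the second terms is Gaussian with covariance at most $2\mI/T'$. Its norm exceeds
$\sqrt{2|S|/T'}+\sqrt2$ with probability at most $e^{-T'/2}$. Outside these events,
$\|\mE\vv\|\le5+2\sqrt{|S|/T_j}\le z$. This proves \eqref{eq:bern}.

A product containing $\mE=\mE^i_j[n]$ has the form $\pm\vu^T\mE\vv$. Here $\vu^T$ is $\ve_a^T$ times
the factors to the left, and $\vv$ is the factors to the right times $\ve_b$. Both depend only on
streams other than $i$. Call a level-$j$ window \emph{bad for stream $i$} if one of the inequalities
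\begin{equation}\label{eq:good}
\|\mE\vu\|\le\gamma g_j\|\vu\|,\qquad\|\mE\vv\|\le\gamma g_j\|\vv\|,\qquad
|\vu^T\mE\vv|\le\|\vu\|\|\vv\|
\end{equation}
fails for some such product and some $n$ in the window. All factors are constant on level-$M$
windows, so at most $e^{CM}$ pairs $(\vu,\vv)$ occur in one window.

Condition on the other streams. The level-$j$ windows are then bad independently. By
\eqref{eq:bern} and $\gamma^2T_j\ge cC_*M^2$, each is bad with probability at most
$\eps_1^2e^{-\theta}$, where $\theta=c\gamma^2T_j\ge1$. Their number $X$ therefore satisfies
$\E e^{\theta X}\le e^{\eps_1^2B_j}$. They cover a fraction at most $2X/B_j$ of the time indices,
and $\theta B_j=c\gamma^2N'$. Let $\mathcal B$ be the union of the bad windows over all levels and
all $2J$ streams. By \eqref{eq:mgf} and \eqref{eq:H},
\begin{equation}\label{eq:bad}
H^2\,\big\||\mathcal B|/N\big\|_{L_p}\le CH_0^2M^2\big(\eps_1^2+M^2p/N'\big)\le C\eps^2 .
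\end{equation}

\paragraph*{Step 5: Truncated noise.}
Write product $\nu$ as $\pm\vu^T\mE\vv$ with $\mE$ its pivot, and multiply it by the indicator of
\[
|\vu^T\mE\vv|\le\|\vu\|\|\vv\|\le r_\nu .
\]
For $n\notin\mathcal B$ this indicator equals $1$, as one sees by applying \eqref{eq:good} factor by
factor from both ends. Let $\xi_\nu[n]$ be the truncated product minus its conditional mean given
all streams except that of the pivot. By \eqref{eq:bern} and the Cauchy--Schwarz inequality, this
mean is at most $C\sigma_\nu e^{-cT_M}\le\eps_1\sigma_\nu$ in absolute value.

Let $\xi:=\sum_\nu\xi_\nu$, and let $h$ be $\E\hat f-f$ plus the sum of these conditional means.
By \eqref{eq:bias} and \eqref{eq:sums},
\[
\hat f=\tilde f:=f+h+\xi\ \text{ outside }\mathcal B,\qquad
|h|\le4\eps/\alpha\ \text{ and }\ |f+h|\le H/2\ \text{ everywhere}.
\]
Define $\tilde f'=f+h'+\xi'$ in the same way from the other $J$ streams.

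Under the same conditioning, $\xi_\nu[n]$ is centered, and by \eqref{eq:bern} it is sub-Gaussian
with parameter $C\sigma_\nu$. Its restrictions to different level-$j(\nu)$ windows are independent.
This has two consequences: for every fixed sequence $\varphi$ and every $\tau\ge0$,
\begin{align}
\|\langle\varphi,\xi_\nu\rangle_N\|_{L_p}&\le C\sigma_\nu\sqrt{\vartheta_\nu}\,\|\varphi\|_N,
\label{eq:lin}\\
\big\|\,\|(|\xi_\nu|-\tau\sigma_\nu)_+\|_N\big\|_{L_{2p}}
&\le C\sigma_\nu\big(e^{-c\tau^2}+\vartheta_\nu\big)^{1/2}.\label{eq:exc}
\end{align}
For \eqref{eq:lin}, a window $W$ contributes a sub-Gaussian term with parameter
$C\sigma_\nu N^{-1}\sum_{n\in W}|\varphi[n]|$. Since $|W|\le2N/B_{j(\nu)}$, the squares of these
parameters sum to at most $C\sigma_\nu^2\|\varphi\|_N^2/B_{j(\nu)}$.
For \eqref{eq:exc}, put $Y[n]=(|\xi_\nu[n]|/\sigma_\nu-\tau)_+$. Then
$\Prob\{Y[n]>z\}\le2e^{-c\tau^2}e^{-cz^2}$, so $\E e^{cY[n]^2/2}\le1+2e^{-c\tau^2}$.
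By Jensen's inequality, the same bound holds with $Y[n]^2$ replaced by its average over a window.
Multiply over the windows and apply \eqref{eq:mgf}.

\paragraph*{Step 6: Conclusion.}
Suppose $\vartheta_\nu\le\vartheta_{\nu'}$. Condition on $\xi'_{\nu'}$, apply \eqref{eq:lin}, and
then apply \eqref{eq:exc} with $\tau=0$. This gives
\[
\|\langle\xi_\nu,\xi'_{\nu'}\rangle_N\|_{L_p}
\le C\sigma_\nu\sigma_{\nu'}\sqrt{\vartheta_\nu(1+\vartheta_{\nu'})}\le C\omega_\nu\omega_{\nu'} .
\]
The case $\vartheta_\nu>\vartheta_{\nu'}$ is symmetric. Since $h'$ is independent of $\xi$, and $h$
of $\xi'$, \eqref{eq:lin} also bounds $\langle f+h',\xi\rangle_N$ and $\langle f+h,\xi'\rangle_N$.
Together with \eqref{eq:sums} and the bounds on $h,h'$, we obtain
\begin{equation}\label{eq:main}
\|\langle\tilde f,\tilde f'\rangle_N-q\|_{L_p}\le C(\eps\sqrt q+\eps^2).
\end{equation}

It remains to account for $\mathcal B$ and for clipping. Let $z=\max\{|\xi[n]|,|\xi'[n]|\}$.
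Treating $z\le H/2$ and $z>H/2$ separately gives, at every $n$,
\[
\big|[\hat f]_H[\hat f']_H-\tilde f\tilde f'\big|\le2H^2\,1_{\mathcal B}+32\,(z-H/4)_+^2 .
\]
Choose $\tau\le CM$ with $e^{-c\tau^2}\le\eps_1^2$. For large $C_*$, \eqref{eq:sums} gives
$\tau\sum_\nu\sigma_\nu\le H/4$, and hence
$(|\xi|-H/4)_+\le\sum_\nu(|\xi_\nu|-\tau\sigma_\nu)_+$. By \eqref{eq:exc} and \eqref{eq:sums}, the
$L_{2p}$ norm of $\|(|\xi|-H/4)_+\|_N$ is at most $C\eps$, and likewise for $\xi'$. Combining this
with \eqref{eq:bad} and \eqref{eq:main} yields $\|\hat q-q\|_{L_p}\le C(\eps\sqrt q+\eps^2)$.
By Markov's inequality, with probability at least $1-e^{-p}$,
$|\hat q-q|\le eC(\eps\sqrt q+\eps^2)\le q/4+C_2\eps^2$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:up}}

Take $p=3\Lambda$. Since $P\le CM^2$ and $\Psi'\le C\Psi(J_+)$, Lemma~\ref{lem:est} applies. The
sets used in a round depend only on earlier streams. The set $S$ grows in each of the first $R$
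rounds until it equals $\mathcal V$, so at most $d^3$ estimates are computed. With probability at
least $1-\delta$, all of them satisfy
\begin{equation}\label{eq:acc}
|\hat q-q|\le q/4+\alpha^2\rho/8 .
\end{equation}
We work on this event.

Fix $a$ and $S\ni a$, and let $\mathcal M=\mathcal N(a)\setminus S$. At a given time $n$, consider
$F(\vv)=2v_a-\vv^T\mC\vv$. Its maximizer is $\vu=\mK\ve_a$. Its maximizer among vectors supported on
$S$ is $\vu^S=\mC_S^{-1}\ve_a$, padded with zeros. The residual $\vr=\mC\vu^S-\ve_a$ vanishes on
$S$, so
\[
D_n(S):=F(\vu)-F(\vu^S)=(\vu^S-\vu)^T\mC(\vu^S-\vu)=-\vu_{\mathcal M}^T\vr_{\mathcal M}.
\]
Thus $\alpha\|\vu_{\mathcal M}\|^2\le D_n(S)\le\|\vu_{\mathcal M}\|\|\vr_{\mathcal M}\|$, which
implies $\|\vr_{\mathcal M}\|^2\ge\alpha D_n(S)$. For $\mathcal A$ disjoint from $S$, the bound
$\mC\preceq\mI$ gives $F(\vu^S-\vr_{\mathcal A})\ge F(\vu^S)+\|\vr_{\mathcal A}\|^2$. For
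$b\notin S$, block inversion gives
$(\mC_{S\cup\{b\}}^{-1})_{ab}=-r_b/\operatorname{var}(x_b\mid\vx_S)$, and this conditional variance
lies in $[\alpha,1]$.

Let $D(S)$ be the time average of $D_n(S)$ and let $q_b=q(S\cup\{b\},a,b)$. Averaging the preceding
relations over $n$ gives
\begin{equation}\label{eq:greedy}
D(S)\ge\alpha\rho|\mathcal M|,\qquad
\sum_{b\in\mathcal M}q_b\ge\alpha D(S),\qquad
D(S)-D(S\cup\mathcal A)\ge\alpha^2\sum_{b\in\mathcal A}q_b .
\end{equation}

Let $\mathcal A$ consist of the $|\mathcal M|\le s$ nodes ranked highest in a round. All of them are
added to $S$. By \eqref{eq:acc} and \eqref{eq:greedy},
\[
\frac54\sum_{b\in\mathcal A}q_b\ge\frac34\sum_{b\in\mathcal M}q_b-\frac{\alpha^2\rho}{4}|\mathcal M|
\ge\frac\alpha2D(S).
\]
So each round multiplies $D$ by at most $1-2\alpha^3/5$. Initially $D\le1/\alpha$. After $R$ rounds,
$D\le e^{-2M}/\alpha<\alpha\rho$, which forces $\mathcal M=\emptyset$. Then $\vu^S=\vu$ and
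$q(S,a,b)=\|K_{ab}\|_N^2$. By \eqref{eq:acc}, the last round gives $\hat q\ge5\rho/8$ for neighbors
and $\hat q\le\rho/8$ for all other nodes. Hence $\widehat{\mathcal N}(a)=\mathcal N(a)$.

For the running time, evaluate \eqref{eq:fhat} from left to right, keeping one vector for each value
of $j_1+\dots+j_l$. This takes $O(JM^2)$ matrix--vector products of dimension $O(sR)$ for each $n$.
There are $O(d^2R)$ estimates, so the total is $O(Nd^2s^2\ell^6)$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:low}}

Auxiliary symbols are defined afresh in this appendix. Fix a small $\zeta=\zeta(\alpha)\le1/100$.
For small $\rho_0$, all covariances below satisfy $\|\mC-\mI\|\le20\zeta$. Multiplying them by
$(1+\alpha)/2$ enforces Assumption~\ref{as:eig}, preserves $\rho_{a,b}$ and reduces the drift, so we
leave this scaling implicit. Since $K_{aa}\le2$, we have
$\rho_{a,b}\ge(\alpha/4)\|K_{ab}\|_N^2$. Unused components are independent standard normal variables.

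\paragraph*{Step 1: The term $\kappa/\sqrt\rho$.}
Let $r^2=8\rho/\alpha$ and let $\psi_n$ be independent uniform angles. On two nodes, compare
\[
\mC[n]=(1+r\cos\psi_n)\mI\qquad\text{and}\qquad
\mC'[n]=\mI+r\begin{pmatrix}\cos\psi_n&\sin\psi_n\\ \sin\psi_n&-\cos\psi_n\end{pmatrix}.
\]
For every $\vv$, the variables $\vv^T\mC[n]\vv$ and $\vv^T\mC'[n]\vv$ have the same law. The two
Gaussian mixtures therefore have the same characteristic function, and the data have the same law
in both cases.

Suppose $N\le\kappa/(4r)$. Then both sequences satisfy Assumption~\ref{as:drift}. The first is
admissible and has no edge. The second is admissible with one edge when $\|\sin\psi\|_N^2\ge1/2$,
which by symmetry has probability at least $1/2$. The method would thus output the empty graph with
probability at least $1-\delta$, and a nonempty graph with probability at least $(1-\delta)/2$.
This is impossible, so $N\ge c\kappa/\sqrt\rho$.

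\paragraph*{Step 2: A testing bound, and the term $\Lambda/\rho$.}
Consider two priors on covariance sequences for at most $s+1$ nodes, with data laws $P_0$ and $P_1$.
Suppose that prior $i$ gives an admissible process with graph $\mathcal G_i$ except with probability
$\delta/d$, and that $\mathcal G_0\ne\mathcal G_1$. We claim that
\begin{equation}\label{eq:fano}
\mathrm{KL}(P_1\|P_0)\ge\Lambda/12 .
\end{equation}
Take $G=\lfloor d/(s+1)\rfloor\ge\sqrt d/2$ independent copies of prior $0$ on disjoint node sets.
The method outputs the corresponding graph with probability at least $1-2\delta$. Hence one of the
$G$ graphs obtained by switching a single copy to $\mathcal G_1$ is output with probability at most
$2\delta/G$. When that copy is drawn from prior $1$, this probability is at least $1-2\delta$.
By data processing,
\[
\mathrm{KL}(P_1\|P_0)\ge\tfrac34\log\frac{G}{2\delta}-\log2\ge\tfrac14\log\frac G{2\delta}
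\ge\frac\Lambda{12}.
\]
As in \cite{WWR}, apply this to the $2\times2$ identity covariance and the constant covariance with
unit diagonal and off-diagonal entry $r$. The divergence is $-\frac N2\log(1-r^2)$, so
$N\ge c\Lambda/\rho$.

\paragraph*{Step 3: Reductions for $N_k$.}
Fix $k\le J_-$ and put $t=1/(2k)$ and $B_*=\kappa\rho^{-t}$. Then
\begin{equation}\label{eq:Nk}
N_k=s^{1-2t}B_*^{1-t}(\Lambda/\rho^2)^t .
\end{equation}
If $B_*\le C\Lambda$, then $s\le1/\rho$ gives $N_k\le C\Lambda/\rho$, and Step 2 suffices.
We may therefore assume $B_*\ge C\Lambda$ with $C$ large.

Let $m=1$ if $k=1$, and $m=\lfloor c_1s/k\rfloor$ if $k\ge2$, where $c_1$ is a small constant.
By \eqref{eq:Nk}, $N_k\le s\,(\kappa/\sqrt\rho)^{1-2t}N_1^{2t}$. If $m=0$, then $s<k/c_1$, and
$N\ge cN_k/k$ follows from Step 1 and the case $k=1$. So we may also assume $m\ge1$.

\paragraph*{Step 4: Two hidden chains.}
We build two chains $\pi=1,2$, each with layers $i=0,\dots,k$. Layers $0$ and $k$ contain one
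\emph{site} $v$ of amplitude $\lambda_v=1$. Every other layer contains $m$ sites of amplitude
$\lambda_v=m^{-1/2}$. Each site has a sign $w_v\in\{\pm1\}$ and a unit direction $\vo_v$, specified
below. Let $\vz_{\pi i}=\sum_v\lambda_vw_v\vo_v$, summed over layer $i$ of chain $\pi$. Let
$\phi_\pi$ be the product of the two end signs of chain $\pi$. For $0\le\eta\le\zeta$, define
\begin{equation}\label{eq:gadget}
\mC=\mK_0^{-1}+\eta\sum_{\pi=1}^2\sum_{i=1}^k
(\vz_{\pi,i-1}+\vz_{\pi i})(\vz_{\pi,i-1}+\vz_{\pi i})^T .
\end{equation}
We choose $\mK_0$ and the directions so that two distinguished nodes $a,b$ satisfy
\begin{equation}\label{eq:Kab}
K_{ab}=0\ \text{ if }\phi_1\ne\phi_2,\qquad
|K_{ab}|\ge2\zeta^2(\eta/2)^k\ \text{ if }\phi_1=\phi_2 .
\end{equation}

For $k=1$, use only the nodes $a,b$. Take $\mK_0=\mI$, with direction $\ve_a$ in layer $0$ and
$\ve_b$ in layer $1$ of both chains. Then $\mC$ has diagonal entries $1+2\eta$ and off-diagonal
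entry $\eta(\phi_1+\phi_2)$, which gives \eqref{eq:Kab}.

For $k\ge2$, use $a$, $b$ and $h=2(k+1)m\le3c_1s$ further pairs of nodes, with $m$ pairs for each
layer of each chain. For small $c_1$ this is at most $s+1$ nodes in total. Associate with each pair
the vector equal to $(1,-1)/\sqrt2$ on that pair and zero elsewhere. In an interior layer, these $m$
vectors are the directions of the sites. In an end layer, the direction $\vo_{\pi0}$ or
$\vo_{\pi k}$ is their sum divided by $\sqrt m$.

Let $\mathbf H$ be the leading $h\times h$ submatrix of a Sylvester--Hadamard matrix of order less
than $2h$. It is symmetric, has entries $\pm1$, and has norm at most $\sqrt{2h}$. Let $\mathbf1$ be
the indicator vector of the $2h$ paired nodes, and put
\begin{gather*}
\vy_a=\vo_{10}+\vo_{20}+\frac{\mathbf1}{2\sqrt h},\qquad
\vy_b=\vo_{1k}+\vo_{2k}+\frac{\mathbf1}{2\sqrt h},\\
\mK_0=\mI+\zeta\Big[\frac1{\sqrt h}\,\mathbf H\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}
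+\ve_a\vy_a^T+\vy_a\ve_a^T+\ve_b\vy_b^T+\vy_b\ve_b^T\Big],
\end{gather*}
where the Kronecker product acts on the paired nodes. The bracket has norm at most
$2\sqrt2+2\sqrt{5/2}<6$. We have $(\mK_0)_{ab}=0$, and the entry of every other pair of distinct
nodes has modulus at least $\zeta/(2\sqrt h)$.

Let $\mZ$ have the columns $\vz_{\pi i}$. Let $\mQ$ be the tridiagonal matrix indexed by
$0,\dots,k$, with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $1$. The double sum in
\eqref{eq:gadget} equals $\mZ(\mI_2\otimes\mQ)\mZ^T$. The columns of $\mZ$ are orthonormal, vanish
at $a$ and $b$, and sum to zero on every pair. Hence $\mZ^T\mK_0\mZ=\mI$, and the Woodbury identity
gives
\[
\mK=\mK_0+\mK_0\mZ\big[\mI_2\otimes\big((\mI+\eta\mQ)^{-1}-\mI\big)\big]\mZ^T\mK_0 .
\]
The only nonzero entries of $\mZ^T\mK_0\ve_a$ are at the two layers $0$, where they equal $\zeta$
times the sign of the site. The same holds for $\ve_b$ and the layers $k$. Therefore
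\[
K_{ab}=\zeta^2(\phi_1+\phi_2)\frac{(-\eta)^k}{\det(\mI+\eta\mQ)} .
\]
Since $\det(\mI+\eta\mQ)\le e^{2k\eta}\le2^k$, this proves \eqref{eq:Kab}.

Finally, the entries of the double sum between layers $i$ and $i'$ of one chain have modulus
$Q_{ii'}/(2m)$, and each layer has $2m$ nodes. Its row-sum norm is thus at most $4$. This also holds
for $k=1$.

\paragraph*{Step 5: The two priors.}
Put
\[
\eta_*=2\Big(\frac{32\rho}{\alpha\zeta^4}\Big)^t,\qquad
L=4\Big\lceil\frac{4\eta_*N}\kappa\Big\rceil,\qquad B=\lfloor N/L\rfloor .
\]
Then $\rho^t\le\eta_*\le C\rho^t$. Also $\eta_*\le\zeta$, provided $\rho_0$ and the constant in
$J_-$ are small. Step 1 gives $N\ge cB_*$, so $N/B_*\le L\le CN/B_*$. By Step 3, it follows that
$8\Lambda\le B\le B_*$.

Use \eqref{eq:gadget} on $B$ consecutive blocks of length $L$. Over the four quarters of a block,
$\eta[n]$ rises linearly from $0$ to $\eta_*$, stays at $\eta_*$, falls linearly to $0$, and stays
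at $0$. After the last block, $\eta[n]=0$. The signs are constant within a block and independent
across blocks. Under prior $0$ they are uniform. Under prior $1$ they are uniform subject to
$\phi_1\ne\phi_2$ in every block.

Consecutive covariances differ by at most $16\eta_*/L\le\kappa/N$ in row-sum norm. For $k\ge2$, we
have $\mK[n]=\mK_0$ at least a quarter of the time. So every pair of nodes in the construction other
than $\{a,b\}$ is an edge of strength at least $\alpha\zeta^2/(64h)$. This is at least $\rho$ for
small $c_1$, because $h\le3c_1/\rho$.

Under prior $1$, the edge $\{a,b\}$ is absent by \eqref{eq:Kab}. Under prior $0$, Hoeffding's
inequality shows that at least $B/4$ blocks have $\phi_1=\phi_2$, except with probability
$e^{-B/8}\le\delta/d$. Their second quarters cover a fraction at least $1/32$ of the time indices.
Hence $\rho_{a,b}$ and $\rho_{b,a}$ are at least $\alpha\zeta^4(\eta_*/2)^{2k}/32=\rho$.
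Thus \eqref{eq:fano} applies to these priors.

\paragraph*{Step 6: The divergence.}
We use the following result of Abbe and Boix \cite[Prop.~3.2 and Thm.~3.6]{AB}. Let the vertices of
a finite graph carry independent uniform signs $X_v$. For every edge $uv$, observe $X_uX_v$ through
an independent symmetric channel with output $Y_{uv}$. Declare the edges open independently, with
probabilities $\E\{\E[X_uX_v\mid Y_{uv}]^2\}$. Then, for any two vertices $v_0,v_1$, the quantity
$\E\{\E[X_{v_0}X_{v_1}\mid Y]^2\}$ is at most the probability that an open path joins them.
For the channel $Y=\sqrt\mu\,X+\mathcal N(0,1)$, the opening probability is
$\E\tanh^2(\sqrt\mu\,Y)\le\min\{1,\mu(1+\mu)\}\le2\mu$.

Consider one block. Introduce independent standard normal \emph{factors} $F_{\pi i}[n]$, for
$\pi=1,2$, $i=1,\dots,k$ and $n$ in the block. For each factor and each site $v$ in layer $i-1$ or
$i$ of chain $\pi$, observe
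\[
Y=\sqrt{\eta[n]}\,\lambda_vw_vF_{\pi i}[n]+\mathcal N(0,1/4),
\]
with independent noise terms. Also reveal all moduli $|F_{\pi i}[n]|$.

These observations are at least as informative as the data. Indeed, the sum of the vectors
$Y\vo_v$ at time $n$ equals
$\sqrt{\eta[n]}\sum_{\pi,i}F_{\pi i}[n](\vz_{\pi,i-1}+\vz_{\pi i})$ plus Gaussian noise of known
covariance. That covariance is at most $\mI/2\preceq\mK_0^{-1}$, because distinct directions are
orthogonal and each is used at most twice. Adding independent Gaussian noise, which requires no
knowledge of the signs, produces a sample with covariance \eqref{eq:gadget}.

Let $\Delta_\pi$ be the posterior mean of $\phi_\pi$ under prior $0$, given the observations of
chain $\pi$. The two chains are independent under this prior. By Bayes' rule, the likelihood ratio
of prior $1$ to prior $0$ on the block is $1-\Delta_1\Delta_2$. Bounding the Kullback--Leibler
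divergence by the $\chi^2$-divergence on each block gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_1\|P_0)\le B\,(\E\Delta_1^2)^2 .
\end{equation}

Given the moduli, apply the percolation bound to the bipartite graph of the sites and factors of one
chain, with signs $w_v$ and $\operatorname{sign}F$. An edge is open with probability at most
$8\eta_*\lambda_v^2F^2$. A self-avoiding path between the two end sites passes through $j\ge k$
distinct factors and $j-1$ interior sites. There are at most $(2L)^j(2m)^{j-1}$ such paths. Since
$\E F^4=3$, each is open with probability at most $(192\eta_*^2)^jm^{-2(j-1)}$ after averaging over
the moduli. With $\theta:=768L\eta_*^2/m$, we obtain
\[
\E\Delta_1^2\le\frac m2\sum_{j\ge k}\theta^j\le m\theta^k\qquad\text{if }\theta\le1/2 .
\]
By \eqref{eq:fano} and \eqref{eq:KL}, either $\theta>1/2$ or $B_*m^2\theta^{2k}\ge\Lambda/12$.
Since $\Lambda\le B_*$, both cases give $\theta\ge c\,(\Lambda/(B_*m^2))^t$. On the other hand,
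$\theta\le CN\rho^{2t}/(B_*m)$. Using \eqref{eq:Nk}, we conclude that
\[
N\ge c\,m^{1-2t}B_*^{1-t}(\Lambda/\rho^2)^t=c\,(m/s)^{1-2t}N_k .
\]
For $k=1$ the exponent $1-2t$ is zero, and for $k\ge2$ we have $m/s\ge c_1/(2k)$. Hence
$N\ge cN_k/k$, which together with Steps 1 and 2 proves the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{TJ} N.~Tran Quang and A.~Jung, ``Learning conditional independence structure for
high-dimensional uncorrelated vector processes,'' arXiv preprint, Sept.\ 2016.
\bibitem{TAJ} N.~Tran, O.~Abramenko, and A.~Jung, ``On the sample complexity of graphical model
selection from non-stationary samples,'' \emph{IEEE Trans.\ Signal Process.}, 2020; arXiv:1701.04724.
\bibitem{WWR} W.~Wang, M.~J.~Wainwright, and K.~Ramchandran, ``Information-theoretic bounds on model
selection for Gaussian Markov random fields,'' in \emph{Proc.\ IEEE ISIT}, 2010.
\bibitem{ZLW} S.~Zhou, J.~Lafferty, and L.~Wasserman, ``Time varying undirected graphs,''
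\emph{Machine Learning}, 2010; arXiv:0802.2758.
\bibitem{LKL} J.~Lu, M.~Kolar, and H.~Liu, ``Post-regularization inference for time-varying
nonparanormal graphical models,'' \emph{J.\ Mach.\ Learn.\ Res.}, 2018; arXiv:1512.08298.
\bibitem{IS} Yu.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under
Gaussian Models}. Springer, 2003.
\bibitem{CD} L.~Comminges and A.~Dalalyan, ``Tight conditions for consistency of variable selection
in the context of high dimensionality,'' \emph{Ann.\ Statist.}, 2012; arXiv:1106.4293.
\bibitem{KV} W.~Kong and G.~Valiant, ``Estimating learnability in the sublinear data regime,'' in
\emph{Proc.\ NeurIPS}, 2018.
\bibitem{Smol} S.~A.~Smolyak, ``Quadrature and interpolation formulas for tensor products of certain
classes of functions,'' \emph{Dokl.\ Akad.\ Nauk SSSR}, 1963.
\bibitem{Rob} J.~Robins, L.~Li, R.~Mukherjee, E.~Tchetgen Tchetgen, and A.~van der Vaart, ``Minimax
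estimation of a functional on a structured high-dimensional model,'' \emph{Ann.\ Statist.}, 2017.
\bibitem{DK} A.~Das and D.~Kempe, ``Submodular meets spectral: Greedy algorithms for subset
selection, sparse approximation and dictionary selection,'' in \emph{Proc.\ ICML}, 2011.
\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a, ``An information-percolation bound for spin
synchronization on general graphs,'' \emph{Ann.\ Appl.\ Probab.}, 2020; numbering as in
arXiv:1806.03227.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Application of the information-percolation method to
reconstruction problems on graphs,'' \emph{Math.\ Stat.\ Learn.}, 2020; arXiv:1806.04195.
\bibitem{Eldan} R.~Eldan, ``An efficiency upper bound for inverse covariance estimation,''
\emph{Israel J.\ Math.}, 2015; arXiv:1112.0669.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ.\ Press, 2018.
\end{thebibliography}

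\end{document}
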